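\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\hskip10pt}
\def\qed{\hfill$\Box$\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Sac}{\Sigma_{\rm ac}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\JL}{\mathcal J_\Lambda}
\newcommand{\ee}{\mathfrak e}

\begin{document}

\title{A sum rule for ergodic Jacobi matrices\\ and the stability of absolutely continuous spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider any ergodic family of uniformly bounded Jacobi matrices whose off-diagonal coefficients are bounded away from zero. We prove that a set of energies remains almost surely in the absolutely continuous spectrum under each $\ell^p$ perturbation, for all $p<2$, if and only if the Lyapunov exponent vanishes in mean to order at least two at almost every point of the set. For $p=2$, it is sufficient that its averages over intervals of radius $r$ be $O(r^2)$, and necessary that they be $O(r^2\log^4(1/r))$. The main tool is a sum rule at complex energies, which controls the reversed Kullback--Leibler divergence with respect to a harmonic measure. For matrices reflectionless on a compact set, it gives stability under all $\ell^2$ perturbations when the sequence of gap lengths is in $\ell^{2/3}$. The exponent $2/3$ is optimal.
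\end{abstract}

\section{Introduction}

In the large deviation approach to sum rules of Gamboa, Nagel and Rouault \cite{GNR}, the spectral side has two terms. The first is a reversed Kullback--Leibler divergence, which is convex. The second is the cost of the outliers, which need not be convex, and the addendum \cite{Add} shows how to treat the two separately. The best known consequence of a sum rule involves only the convex term: an $\ell^2$ perturbation of the free Jacobi matrix does not change the absolutely continuous spectrum \cite{DK,KS}. Sum rules have since been extended to periodic backgrounds \cite{Kil,DKS}, to finite gap sets \cite{Yud} and to multi-cut polynomial potentials \cite{GNRcut}. Kiselev, Last and Simon \cite{KLS} conjectured that $\ell^2$ stability holds whatever the background.

For general backgrounds, the published results known to us concern trace class perturbations, random perturbations \cite{BL}, or backgrounds whose solutions are bounded and satisfy additional oscillatory estimates \cite{CK}. For quasi-periodic backgrounds, perturbations with a finite first moment are studied in \cite{DLYZ}.

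Here we treat an arbitrary ergodic background, and we find that stability is governed by its Lyapunov exponent $\gamma$. By Kotani theory \cite{Kot,SimK}, the absolutely continuous spectrum is the set where $\gamma$ vanishes. What matters for perturbations is the order of vanishing. Set
\[
\bar\gamma(E,r)=\frac1{2r}\int_{E-r}^{E+r}\gamma(t)\,dt,\qquad
\ord(E)=\liminf_{r\downarrow0}\frac{\log\bar\gamma(E,r)}{\log r}\,.
\]
With stability as defined below, our main result (Theorem \ref{gem}) is that for every Borel set $A\subset\R$,
\[
A\text{ is $\ell^p$-stable for all }p<2\iff\ord(E)\ge2\text{ for a.e. }E\in A\,.
\]
For $p=2$, the condition $\bar\gamma(E,r)=O(r^2)$ is sufficient and the condition $\bar\gamma(E,r)=O(r^2\log^4(1/r))$ is necessary. We do not close this logarithmic gap, and for a single $p\in(1,2)$ our sufficient and necessary orders, $3-2/p$ and $p$, differ. We make no claim about the singular spectrum.

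Since the gaps may be dense, we do not try to compute the cost of the outliers. We keep the convex term and go around the gaps in the upper half-plane, where an exact identity bounds the perturbation determinant from below. Harmonic measure was used in a related way by Killip \cite{Kil}. The defect $f_n$ which appears in our bound is the one behind Kotani's theorem, and it is close in spirit to the entropy function of Bessonov and Denisov \cite{BD}. For the converse we slide the set $\{\gamma>0\}$ across the spectrum, as Last \cite{Last} did with gaps for potentials of bounded variation.

Section \ref{class} collects known results. Section \ref{general} contains the sum rule and a deterministic entropy bound. We apply it to ergodic families in Section \ref{erg}, and to sets with infinitely many gaps in Section \ref{gaps}.

\medskip
Throughout, a Jacobi matrix acts on $\ell^2(\mathbb Z)$, with canonical basis $(e_n)$, by
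\[(J\psi)_n=a_{n-1}\psi_{n-1}+b_n\psi_n+a_n\psi_{n+1}\,.\]
It is always assumed to belong, for some $\Lambda$, to the class $\JL$ defined by $\Lambda^{-1}\le a_n\le\Lambda$ and $|b_n|\le\Lambda$. We write $\mu_J$ for the spectral measure at $e_1$ of the restriction of $J$ to $\{n\ge1\}$, and $\Sac(J)$ for the set where the Lebesgue density of $\mu_J$ is positive. Inclusions involving $\Sac$ are understood up to Lebesgue null sets. For probability measures, $\mathcal K(\nu\,|\,\mu)=\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and $\mathcal K(\nu\,|\,\mu)=\infty$ otherwise.

An ergodic family is a measurable map $\omega\mapsto J_\omega\in\JL$ with $a_n(\omega)=a_0(S^n\omega)$ and $b_n(\omega)=b_0(S^n\omega)$, where $S$ is an invertible ergodic transformation of a probability space. We say that $\widetilde J$ is a $d$-perturbation of $J$ if
\[|\tilde a_n-a_n|+|\tilde b_n-b_n|\le d_n\qquad(n\ge1)\,.\]
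A Borel set $A$ is called \emph{$\ell^p$-stable} if for every nonnegative $d\in\ell^p$, for almost every $\omega$, all $d$-perturbations $\widetilde J$ of $J_\omega$ satisfy $A\subset\Sac(\widetilde J)$. The exceptional set of $\omega$ may depend on $d$.

\section{Some classical results in spectral theory}\label{class}

For $z=x+iy$ with $y>0$, let $G_n=\langle e_n,(J-z)^{-1}e_n\rangle$ and
\[
s_n=a_n^2\langle e_{n+1},(J_{>n}-z)^{-1}e_{n+1}\rangle,\qquad
t_n=a_{n-1}^2\langle e_{n-1},(J_{<n}-z)^{-1}e_{n-1}\rangle,
\]
where $J_{>n}$ and $J_{<n}$ are the half-line restrictions. Put $k_n=b_n-z-t_n$. Then (see \cite{Tes})
\begin{equation}\label{ric}
s_{n-1}=\frac{-a_{n-1}^2}{s_n+z-b_n},\qquad k_{n-1}=\frac{-a_{n-1}^2}{k_n+z-b_n},\qquad G_n=\frac1{k_n-s_n},
\end{equation}
and $\langle e_n,(J-z)^{-1}e_{n+1}\rangle=-s_nG_n/a_n$. By the spectral theorem, for $z$ in a bounded set,
\begin{equation}\label{low}
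\Im s_n\ge cy,\qquad \Im t_n\ge cy,
\end{equation}
where $c>0$ depends only on this set and on $\Lambda$. All these functions have finite boundary values at almost every $x\in\R$. The matrix $J$ is \emph{reflectionless} on $K$ if $k_n(x)=\overline{s_n(x)}$ for all $n$ and a.e.\ $x\in K$. In this case $\Im s_n(x)>0$ a.e.\ on $K$, because $G_n(x)$ is finite.

For $n>m$, the transfer matrix $T_E(n,m)$ is the ordered product of the matrices
\[\frac1{a_l}\begin{pmatrix}E-b_l&-1\\a_l^2&0\end{pmatrix}\in SL_2,\qquad l=n,n-1,\dots,m+1,\]
and $T_E(m,n)=T_E(n,m)^{-1}$. For an ergodic family and each $E$, the Lyapunov exponent $\gamma(E)\ge0$ is the almost sure limit of $n^{-1}\log\|T_E(n,0)\|$.

\begin{thm}[Thouless and Kotani formulas, \cite{Kot,SimK,Tes}]\label{kot}
For an ergodic family with density of states $dN$, we have $\gamma(z)=\int\log|z-t|\,dN(t)-\E\log a_0$. For $y>0$,
\[
\E\log\Big(1+\frac y{\Im s_n}\Big)=\E\log\Big(1+\frac y{\Im t_n}\Big)=2\gamma(z),\qquad\E\Im G_n=\partial_y\gamma(z)\,.
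\]
\end{thm}

\begin{thm}[Last and Simon \cite{LS}]\label{ls}
For any Jacobi matrix $J$ and any sequence $(n_l)$ of positive integers, $\|T_E(n_l,0)\|=O(l)$ for a.e.\ $E\in\Sac(J)$.
\end{thm}

Indeed, the entries of $T_E(n,0)$ are bounded multiples of orthonormal polynomials for $\mu_J$ or for the once stripped measure. So $\int\|T_E(n,0)\|^2h(E)\,dE$ is bounded in $n$ for a function $h$ which is positive a.e.\ on $\Sac(J)$, and $\sum_l l^{-2}\|T_E(n_l,0)\|^2$ converges a.e.\ on this set.

\begin{thm}[Sodin and Yuditskii \cite{SY}]\label{sy}
Let $\ee\subset\R$ be compact and homogeneous, that is, $|\ee\cap(E-r,E+r)|\ge cr$ for all $E\in\ee$ and $0<r\le1$. Then there is an ergodic family of almost periodic Jacobi matrices which have spectrum $\ee$ and are reflectionless on $\ee$.
\end{thm}

Finally, $\mu\mapsto\mathcal K(\nu\,|\,\mu)$ is weakly lower semicontinuous. It is the Legendre transform of the functional $f\mapsto-\int\log(1-f)\,d\nu$ used in \cite[Section 4]{Add}.

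\section{A general theorem}\label{general}

Let $K\subset\R$ be compact, with $|K|>0$ and diameter less than $1$. Then
\[\Omega=\{x+iy:\ \operatorname{dist}(x,K)<y<1\}\]
is a Jordan domain whose boundary is rectifiable and contains $K$. Fix $z_0\in\Omega$, let $\sigma$ be the harmonic measure of $\Omega$ at $z_0$, and let $\nu=\sigma(\,\cdot\cap K)/\sigma(K)$. By the theorem of F.\ and M.\ Riesz \cite{GM}, $\nu$ is equivalent to Lebesgue measure on $K$. Its density is bounded, since $\Omega$ lies in the upper half-plane. We set
\begin{align*}
\beta_n&=\frac1{\Im s_n}+\frac1{\Im t_n},\\
f_n&=\frac14\log\Big(1+\frac y{\Im s_n}\Big)+\frac14\log\Big(1+\frac y{\Im t_n}\Big)-y\Im G_n\,.
\end{align*}
We will see that $f_n\ge0$.

\begin{thm}\label{main}
Let $J\in\JL$ be reflectionless on $K$. Let $1<p\le2$, $\kappa=3-2/p$, and let $d$ be a nonnegative sequence. Define
\begin{align*}
X_n&=1+\beta_n+\beta_{n+1}+y^{-\kappa}(f_n+f_{n+1}),\\
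\mathcal V&=\liminf_{\eta\downarrow0}\int_{\partial\Omega}\Big(\beta_0+\sum_{n\ge1}d_n^p\,X_n\Big)(\xi+i\eta)\,d\sigma(\xi)\,.
\end{align*}
Then every $d$-perturbation $\widetilde J\in\JL$ of $J$ satisfies
\[\mathcal K(\nu\,|\,\mu_{\widetilde J})\le C(1+\mathcal V),\]
where $C$ depends only on $\Lambda$, $K$ and $z_0$. In particular, $K\subset\Sac(\widetilde J)$ if $\mathcal V<\infty$.
\end{thm}

Note that $\mathcal V$ involves only the background and the envelope $d$. In this section $z$ stays in a bounded set, and the constants depend only on this set, $\Lambda$, $K$ and $z_0$.

We first interpolate the recursion (\ref{ric}). At the site $n$ and for $\tau\in[0,1]$, put
\begin{gather*}
u=s_n+i\tau y,\qquad k=k_n+i\tau y,\\
q=\Im u,\qquad q_*=-\Im k=\Im t_n+(1-\tau)y\,.
\end{gather*}
The real M\"obius map $\phi_n(\xi)=-a_{n-1}^2/(\xi+x-b_n)$ preserves the upper half-plane and sends $(u(1),k(1))$ to $(s_{n-1},k_{n-1})$. Define the reflection coefficient
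\begin{equation}\label{R}
R=R_n(\tau)=\frac{\bar u-k}{u-k}=1+2iq\,G_n,\qquad\rho_n=\max_{0\le\tau\le1}|R_n(\tau)|\,.
\end{equation}
Its modulus is the pseudo-hyperbolic distance between $u$ and $\bar k$, so that $|R_n(0)|=|R_{n+1}(1)|$. Since $1-|R|^2=4qq_*/|u-k|^2$, we have
\begin{equation}\label{f}
\frac14\Big(\frac1q+\frac1{q_*}\Big)(1-|R|^2)=\Im G_n,\qquad
f_n=\frac y4\int_0^1\Big(\frac1q+\frac1{q_*}\Big)|R|^2\,d\tau\,.
\end{equation}

\begin{lem}\label{comp}
The quantities $f_n$ and $y\beta_n\rho_n^2$ are comparable. With $B_n=\beta_n+\beta_{n+1}$,
\[
\frac{1+|u|^2}q+\frac{1+|k|^2}{q_*}\le CB_n,\qquad yB_n\rho_n^2\le C(f_n+f_{n+1})\,.
\]
\end{lem}

\proof
By (\ref{low}), $q$ and $q_*$ are comparable to $\Im s_n$ and $\Im t_n$, and $y\beta_n\le C$. As $R$ is affine in $\tau$, the first claim follows from (\ref{f}). The second follows from the consequences of (\ref{ric})
\[\frac{|s_n|^2}{\Im s_n}=\frac{a_n^2}{\Im s_{n+1}+y},\qquad\frac{|k_n|^2}{\Im t_n+y}=\frac{a_n^2}{\Im t_{n+1}}\,.\]

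For the last claim, we first show that $y\beta_n\le C\rho_n$ for all $n$. This is clear if $\rho_n\ge1/2$. Otherwise (\ref{f}) gives $\beta_n\le C|G_n|$, while $2y|G_n|=|R_n(1)-R_n(0)|\le2\rho_n$. Now if $\beta_{n+1}\le\beta_n$, the claim follows from the first one. If $\beta_{n+1}>\beta_n$, we use $|G_n|\le\beta_n$ to get
\[\rho_n\le|R_n(0)|+2y|G_n|\le\rho_{n+1}+2y\beta_{n+1}\le C\rho_{n+1},\]
and we apply the first claim at $n+1$.
\qed

\noindent{\bf Proof of Theorem \ref{main}:}
Until the last step, we assume that $\widetilde J$ differs from $J$ only in the coefficients of index $1\le n\le N$. Write
\[\tilde a_n^2=e^{\varepsilon_n}a_n^2,\qquad\tilde b_n=b_n+w_n,\qquad\delta_n=|\varepsilon_n|+|w_n|\le C\min(1,d_n)\,.\]
We study the function
\[
H(z)=\log|\Delta(z)|-\Re\sum_{n=1}^N(w_n-\varepsilon_ns_n)G_n,\qquad\Delta=\det\big(1+(J-z)^{-1}(\widetilde J-J)\big),
\]
which is harmonic in the upper half-plane.

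\medskip
{\bf The perturbed flow}: Let $U_n=e^{-\varepsilon_n}\tilde s_n$, $P_n=s_n+z-b_n$ and $\widetilde P_n=\tilde s_n+z-\tilde b_n$. Then $U_N=s_N$ and $U_{n-1}=-a_{n-1}^2/\widetilde P_n$. Taking the Schur complement on the sites $0,\dots,N+1$ and eliminating from the right, we obtain
\begin{equation}\label{det}
\Delta=\frac{U_0-k_0}{s_0-k_0}\prod_{n=1}^N\frac{\widetilde P_n}{P_n}\,.
\end{equation}

Fix a smooth function $\chi$ on $[0,1]$ with $\chi(0)=1$, $\chi(1)=0$, $\int\chi=0$ and $-\Lambda^{-4}/2\le\chi\le1$. At the site $n$, let
\[\lambda=1+(e^{\varepsilon_n}-1)\chi,\qquad\alpha=-\dot\lambda/\lambda,\qquad v(\xi)=\alpha(\tau)\,\xi-w_n,\]
where the dot denotes the derivative in $\tau$. Since $\Lambda^{-4}\le e^{\varepsilon_n}\le\Lambda^4$, the function $\lambda$ is bounded away from $0$. Moreover $|\alpha|\le C|\varepsilon_n|$, $\int\alpha=\varepsilon_n$ and $\int\lambda=1$, so that
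\[c_n:=\int_0^1\tau\alpha\,d\tau=\int_0^1\log\lambda\,d\tau=O(\varepsilon_n^2)\,.\]
Let $U(\tau)$ be the solution of
\[\dot U=iy+v(U),\qquad U(0)=U_n\,.\]
The derivative of $\lambda U$ is $\lambda(iy-w_n)$. Hence $Q=\Im U$ stays positive and $U(1)=\tilde s_n+iy-w_n$, which gives $\phi_n(U(1))=U_{n-1}$. Thus $U$ has the same imaginary drift as $u$ and $k$, and the whole perturbation is carried by the real vector field $v$.

\medskip
{\bf The sum rule}: Let $\zeta=(U-u)/(U-\bar u)$, so that $|\zeta|<1$, and let
\[\mathcal A=\frac12\log\frac{|U_0-\bar s_0|^2}{4\Im s_0\Im U_0}\ge0\,.\]
We claim that
\begin{equation}\label{sum}
H=\mathcal A+\sum_{n=1}^N\Big(c_n\,y\Im G_n+\int_0^1L_n\,d\tau\Big),
\end{equation}
where
\[
L_n=\frac y2\Big(\frac1q+\frac1Q\Big)|\zeta|^2+\Re\Big[R\zeta\Big(\frac{v(u)}{2iq}+\frac{v(k)}{U-k}\Big)\Big]\,.
\]

Consider the logarithmic cross-ratio
\[\Psi(U,u,k)=\log\frac{|U-k|\,|u-\bar u|}{|U-\bar u|\,|u-k|}\,.\]
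It is invariant under the maps $\phi_n$ and it vanishes at $(U_N,s_N,k_N)$. Therefore $\Psi(U_0,s_0,k_0)=\sum_n\int\dot\Psi\,d\tau$. Next, we have
\[|\widetilde P_n|^2=\frac{a_{n-1}^2Q(1)}{\Im U_{n-1}},\qquad\log\frac{Q(1)}{\Im U_n}=\varepsilon_n+\int_0^1\frac yQ\,d\tau,\]
and the same relations for $P_n$, $q$ and $s_n$, without $\varepsilon_n$. Inserting them in (\ref{det}) and telescoping, we get
\begin{equation}\label{tele}
\log|\Delta|=\mathcal A+\sum_{n=1}^N\Big(\frac{\varepsilon_n}2+\int_0^1\Big[\frac y{2Q}-\frac y{2q}+\dot\Psi\Big]d\tau\Big)\,.
\end{equation}
Since $\dot u=\dot k=iy$ and $1-\zeta=2iq/(U-\bar u)$,
\[
\dot\Psi=\frac yq\Re\zeta+\Re g(U),\qquad
g(U):=\frac{v(U)}{U-k}-\frac{v(U)}{U-\bar u}=\frac{v(k)}{U-k}-\frac{v(\bar u)}{U-\bar u}\,.
\]
The relation $q/Q=|1-\zeta|^2/(1-|\zeta|^2)$ yields
\begin{equation}\label{diss}
\frac y{2Q}-\frac y{2q}+\frac yq\Re\zeta=\frac y2\Big(\frac1q+\frac1Q\Big)|\zeta|^2\,.
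\end{equation}
Using the second expression for $g$, we compute
\begin{align}
g(U)-g(u)&=\zeta\Big(\frac{v(\bar u)}{2iq}-\frac{v(k)(U-\bar u)}{(U-k)(u-k)}\Big)\notag\\
&=\zeta\Big(\frac{v(\bar u)}{2iq}-\frac{v(k)}{u-k}+\frac{R\,v(k)}{U-k}\Big)
=R\zeta\Big(\frac{v(u)}{2iq}+\frac{v(k)}{U-k}\Big)\,.\label{gdiff}
\end{align}
In the last equality we used $v(\bar u)=v(u)-2iq\alpha$, $v(k)=v(u)-\alpha(u-k)$ and $1-R=2iq/(u-k)$. Finally, the first expression for $g$ gives $\Re g(u)=-\Re(v(u)G_n)-\alpha/2$, whence
\begin{equation}\label{lin}
\int_0^1\Re g(u)\,d\tau=\Re\big[(w_n-\varepsilon_ns_n)G_n\big]-\frac{\varepsilon_n}2+c_n\,y\Im G_n\,.
\end{equation}
Equations (\ref{tele})--(\ref{lin}) prove (\ref{sum}).

\medskip
{\bf Lower bound}: We have $|U-k|\ge Q+q_*\ge2\sqrt{Qq_*}$. Completing two squares in $|\zeta|$ gives
\[L_n\ge-\frac{|R|^2}{8y}\Big(\frac{|v(u)|^2}q+\frac{|v(k)|^2}{q_*}\Big)\,.\]
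On the other hand, $|\zeta|\le1$ and $|U-k|\ge q_*$ give
\[L_n\ge-|R|\Big(\frac{|v(u)|}{2q}+\frac{|v(k)|}{q_*}\Big)\,.\]
Since $|v(\xi)|^2\le C\delta_n^2(1+|\xi|^2)$, Lemma \ref{comp} shows that
\[
-L_n\le C\min\Big\{\frac{\delta_n^2B_n\rho_n^2}y,\ \delta_nB_n\rho_n\Big\}
\le CX_n\min\big\{\delta_n^2\,y^{\kappa-2},\ \delta_n\,y^{(\kappa-1)/2}\big\}\,.
\]
We bound the last minimum by the geometric mean with weights $p-1$ and $2-p$. By the choice of $\kappa$, this mean equals $\delta_n^p$. As $y|G_n|\le1$, the identity (\ref{sum}) gives
\begin{equation}\label{lower}
H(z)\ge-C_1\sum_{n\ge1}d_n^p\,X_n(z)\,.
\end{equation}

\medskip
{\bf Upper bound}: For $T=(J-z_0)^{-1}(\widetilde J-J)$ we use the inequality $\log|\det(1+T)|\le\Re\operatorname{tr}T+\frac12\|T\|_{\rm HS}^2$, see \cite[Chapter 9]{SimT}. Since
\[\operatorname{tr}T=\sum_{n=1}^N\big(w_n-2(e^{\varepsilon_n/2}-1)s_n\big)G_n,\]
we obtain
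\begin{equation}\label{upper}
H(z_0)\le C\sum_n\delta_n^2\le C\sum_nd_n^p\le C\mathcal V\,.
\end{equation}

\medskip
{\bf Integration}: For a.e.\ $x\in K$, as $y\downarrow0$, all the $s_n$ converge to points of the open upper half-plane. By the recursion, so do the $U_n$. Moreover $R\to0$, because $J$ is reflectionless. Hence (\ref{sum}) gives $H(x+i0)=\mathcal A(x)$. From $|U_0-\bar s_0|\ge\Im s_0$ we deduce that
\[\log\frac1{\Im U_0(x)}\le2H(x+i0)+4\beta_0(x)\,.\]
For $\eta>0$ we have $\int H(\xi+i\eta)\,d\sigma(\xi)=H(z_0+i\eta)$. By (\ref{lower}), the function $2H+4\beta_0+2C_1\sum_nd_n^pX_n$ is nonnegative. We integrate it over $\partial\Omega+i\eta$, and apply Fatou's lemma on $K$ together with (\ref{upper}). This gives
\[\int_K\log\frac1{\Im U_0}\,d\sigma\le C\mathcal V\,.\]
The Lebesgue density of $\mu_{\widetilde J}$ is $\Im U_0/(\pi a_0^2)$ and that of $\nu$ is bounded. So $\mathcal K(\nu\,|\,\mu_{\widetilde J})\le C(1+\mathcal V)$, with $C$ independent of $N$.

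For a general $\widetilde J$, apply this bound to the matrix having the coefficients of $\widetilde J$ for $1\le n\le N$ and those of $J$ elsewhere. Its spectral measure converges weakly to $\mu_{\widetilde J}$ as $N\to\infty$, and we conclude by lower semicontinuity. If $\mathcal V<\infty$, then $\nu\ll\mu_{\widetilde J}$, that is, $K\subset\Sac(\widetilde J)$.
\qed

\section{Stability for ergodic families}\label{erg}

In this section $(J_\omega)$ is an arbitrary ergodic family.

\begin{thm}\label{suff}
Let $1<p\le2$ and $\kappa=3-2/p$. The set
\[Z_\kappa=\{E:\ \bar\gamma(E,r)=O(r^\kappa)\text{ as }r\downarrow0\}\]
is $\ell^p$-stable. In particular, $Z_2$ is $\ell^2$-stable.
\end{thm}

\proof
The set $Z_\kappa$ is a countable union of compact sets $K$ of diameter less than $1$, on each of which $\bar\gamma(E,r)\le Cr^\kappa$ uniformly for $0<r\le1$. It suffices to treat one of them, with $|K|>0$.

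By the Thouless formula, $\gamma$ is the Poisson integral of its restriction to $\R$. Theorem \ref{kot} therefore gives
\[
\E f_n(z)=\gamma(z)-y\,\partial_y\gamma(z)=\frac2\pi\int\frac{y^3\,\gamma(t)}{|t-z|^4}\,dt\,.
\]
Together with (\ref{low}), it also gives
\[
\E\beta_n(z)\le C\,\frac{\gamma(z)}y=\frac C\pi\int\frac{\gamma(t)}{|t-z|^2}\,dt\,.
\]
Let $E\in K$ and $|x-E|\le y\le2$, so that $|t-z|\ge c(|t-E|+y)$. We split the integrals according to the dyadic size of $|t-E|/y$. Since $1<\kappa<3$ and $\gamma$ grows logarithmically, we get
\begin{equation}\label{mean}
\E f_n(z)\le Cy^\kappa,\qquad\E\beta_n(z)\le C\,.
\end{equation}

Take $x=E$ and let $y\downarrow0$. By Fatou's lemma and Lemma \ref{comp}, for a.e.\ $(E,\omega)$ the boundary values satisfy $0<\beta_n<\infty$ and $\rho_n=0$. Thus $J_\omega$ is almost surely reflectionless on $K$.

The bounds (\ref{mean}) hold on $\partial\Omega+i\eta$ for $0<\eta\le1$. By Fatou's lemma again,
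\[\E\,\mathcal V\le C\Big(1+\sum_nd_n^p\Big)\,.\]
So for $d\in\ell^p$ we have $\mathcal V<\infty$ almost surely. This event does not involve $\Lambda$ or $\widetilde J$, and Theorem \ref{main} applies to every $d$-perturbation.
\qed

For the converse, a single deterministic diagonal perturbation is enough.

\begin{thm}\label{nec}
Let $1\le p\le2$. There is a deterministic real sequence $w\in\ell^p$ such that, almost surely, for a.e.\ $E\in\Sac(J_\omega+w)$,
\[\bar\gamma(E,r)=O\big(r^p\log^4(1/r)\big)\qquad\text{as }r\downarrow0\,.\]
\end{thm}

\proof
It is enough to consider $E\in I=[-3\Lambda,3\Lambda]$, which contains the essential spectrum.

\medskip
{\bf A stopping time}: For $\Theta>0$, let
\[\varsigma(E,\omega)=\inf\big\{l\ge1:\ \max_{|m|\le l}\|T_E(m,0)\|\ge e^\Theta\big\}\,.\]
We claim that, for $|E|\le3\Lambda+1$,
\begin{equation}\label{stop}
\E\,\frac1{\varsigma(E,\cdot)}\ge\frac{\gamma(E)}{2\Theta+C}\,.
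\end{equation}
We may assume $\gamma(E)>0$. Let $n_0=0$, and let $n_{i+1}$ be the first $n>n_i$ with $\|T_E(n,n_i)\|\ge e^{2\Theta}$. These times are almost surely finite, and $\|T_E(n_{i+1},n_i)\|\le e^{2\Theta+C}$. If $n_i<m\le n_{i+1}$, one of the matrices $T_E(n_{i+1},m)$ and $T_E(n_i,m)$ has norm at least $e^\Theta$. So $\varsigma(E,S^m\omega)\le n_{i+1}-n_i$, and
\[\sum_{m=1}^{n_i}\frac1{\varsigma(E,S^m\omega)}\ge i\ge\frac{\log\|T_E(n_i,0)\|}{2\Theta+C}\,.\]
Dividing by $n_i$ and using the ergodic theorem gives (\ref{stop}).

\medskip
{\bf A random construction}: We proceed by stages $j\ge j_0$, with $j_0$ large. At stage $j$, let $r=2^{-j}$ and $\Theta=4j$, and let $D$ be the integer with
\[2^D\le r^{-p}j^{-5/2}<2^{D+1}\,.\]
For each $0\le i\le D$ we use $2^{D-i}$ blocks of radius $l=2^i$. A block with centre $m$ consists of the sites $m-l<n\le m+l$. On it we set $w_n=h$, where $h$ is uniform in $[-r,r]$. The centre is uniform in a window of $M_j$ consecutive positive integers, with $M_j$ fixed below. Each block has its own window. The windows are placed from left to right, stage after stage, so far apart that blocks cannot touch. All centres and heights are independent, and $w=0$ outside the blocks.

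Stage $j$ contributes at most $2(D+1)2^Dr^p\le Cj^{-3/2}$ to $\sum|w_n|^p$. Hence $w\in\ell^p$ for every outcome.

Call a block \emph{successful} at $(E,\omega)$ if $\varsigma(E-h,S^m\omega)\le l$. For fixed $(E,\omega)$ these events are independent. Denote their probabilities by $\pi_b(E,\omega)$, where $b$ runs over the blocks of stage $j$. We have
\[\sum_{i=0}^D2^{-i}\,\mathbf 1_{\{\varsigma\le2^i\}}\ge\frac1{2\varsigma}-2^{-D-1}\,.\]
Averaging in $h$ and $\omega$ and using (\ref{stop}), we obtain
\[\sum_b\E\,\pi_b(E,\cdot)\ge\frac{2^{D-1}\,\bar\gamma(E,r)}{8j+C}-\frac12\,.\]
The right-hand side is at least $c\sqrt j-1/2$ if
\begin{equation}\label{bad}
\bar\gamma(E,2^{-j})\ge2^{-jp}j^4\,.
\end{equation}
Each $\pi_b(E,\cdot)$ is an ergodic average of length $M_j$ of a function with values in $[0,1]$. By stationarity, the mean ergodic theorem and dominated convergence, we can choose $M_j$ so large that
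\[\int_I\sum_b\E\,|\pi_b-\E\pi_b|\,dE\le2^{-j},\]
wherever the windows are placed. The probability that no block of stage $j$ succeeds is at most
\[\exp\Big(-\sum_b\pi_b\Big)\le\exp\Big(-\sum_b\E\pi_b\Big)+\sum_b|\pi_b-\E\pi_b|\,.\]
Consequently, the set of triples $(E,\omega,w)$ such that $E\in I$, (\ref{bad}) holds and no block of stage $j$ succeeds has measure at most $Ce^{-c\sqrt j}+2^{-j}$. By the Borel--Cantelli lemma and Fubini's theorem, we can fix an outcome $w$ with the following property. For a.e.\ $(E,\omega)$, every large stage satisfying (\ref{bad}) contains a successful block.

\medskip
{\bf Conclusion}: List in increasing order the integers of all the intervals $[m-l,m+l]$ attached to the blocks. Those of stage $j$ have rank at most $C4^j$ in this list. Inside a block, the transfer matrices $\widetilde T_E$ of $J_\omega+w$ are those of $J_\omega$ at the energy $E-h$. So a successful block of stage $j$ contains two listed points $n,m$ with
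\[e^{4j}\le\|\widetilde T_E(n,m)\|\le\|\widetilde T_E(n,0)\|\,\|\widetilde T_E(m,0)\|\,.\]
By Theorem \ref{ls}, the right-hand side is $O(16^j)$ for a.e.\ $E\in\Sac(J_\omega+w)$. Since $e^4>16$, almost surely (\ref{bad}) holds for only finitely many $j$ at a.e.\ such $E$. We finish by noting that $\bar\gamma(E,r)\le2\bar\gamma(E,2^{-j})$ for $2^{-j-1}<r\le2^{-j}$.
\qed

Combining the two theorems gives the announced characterization.

\begin{thm}\label{gem}
Let $(J_\omega)$ be an ergodic family and let $A\subset\R$ be a Borel set. The following statements are equivalent.
\begin{enumerate}
\item The set $A$ is $\ell^p$-stable for every $p<2$.
\item For every $p<2$ and every real $w\in\ell^p$, almost surely $A\subset\Sac(J_\omega+w)$.
\item For a.e.\ $E\in A$, we have $\ord(E)\ge2$.
\end{enumerate}
Moreover, $A$ is $\ell^p$-stable for some $p>1$ if and only if the essential infimum of $\ord$ on $A$ is larger than $1$.
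\end{thm}

\proof
Statement 1 clearly implies statement 2. If statement 2 holds, Theorem \ref{nec} gives $\ord\ge p$ a.e.\ on $A$ for each rational $p\in(1,2)$, which is statement 3. If statement 3 holds, then up to a null set $A\subset Z_\kappa$ for all $\kappa<2$, and Theorem \ref{suff} gives statement 1. The last assertion follows in the same way, since $3-2/p\downarrow1$ as $p\downarrow1$.
\qed

\noindent{\bf Example.} Let $a_n=1$ and $b_n=V(\omega+n\theta)$, where $V$ is smooth on a torus of any dimension and the translation by $\theta$ is ergodic. Suppose that at the energy $E$ the transfer cocycle is smoothly conjugate to a constant rotation of angle $\varphi$, with
\[|e^{2i\varphi}-e^{2\pi i\,n\cdot\theta}|\ge c(1+|n|)^{-M}\quad\text{for all integer vectors }n\,.\]
Such conjugacies are produced by KAM schemes, see \cite{Eli}. At the energy $E+h$, the conjugated cocycle is this rotation times $1+hF(\omega)$, with $F$ traceless. A further conjugation by $e^{hY(\omega)}$ removes the symmetric part of $F$ to first order, because the linear equation for $Y$ has exactly the small divisors above. What remains is a rotation up to $O(h^2)$. Hence $\gamma(E+h)=O(h^2)$, and $E$ belongs to the $\ell^2$-stable set $Z_2$.

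\section{Sets with infinitely many gaps}\label{gaps}

Theorem \ref{main} also applies to individual matrices, with no exceptional set. The gaps of a compact set $\ee\subset\R$ are the bounded components $I_j$ of $\R\setminus\ee$.

\begin{thm}\label{twothirds}
\begin{enumerate}
\item Assume that $\sum_j|I_j|^{2/3}<\infty$ and that $J$ is reflectionless on $\ee$. Then $\ee\subset\Sac(\widetilde J)$ for every Jacobi matrix $\widetilde J$ with
\[\sum_{n\ge1}(\tilde a_n-a_n)^2+(\tilde b_n-b_n)^2<\infty\,.\]
\item There is a homogeneous set $\ee$ with $\sum_j|I_j|^\delta<\infty$ for all $\delta>2/3$, an almost periodic $J$ with spectrum $\ee$ which is reflectionless on $\ee$, and a real $w\in\ell^2$, such that $\mu_{J+w}$ is purely singular.
\end{enumerate}
\end{thm}

\proof

{\bf Stability}: Let $\varrho$ be the finite measure which puts mass $|I_j|^{2/3}$ at each endpoint of each gap $I_j$. A gap which meets $(E-r,E+r)$, with $E\in\ee$, has an endpoint in $[E-r,E+r]$. So if $E$ is not an extreme point of $\ee$ and $r$ is small,
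\[|(E-r,E+r)\setminus\ee|\le\varrho([E-r,E+r])^{3/2}\,.\]
By Lebesgue's differentiation theorem, the right-hand side is $O(r^{3/2})$ for a.e.\ $E$. It is therefore enough to treat a compact set $K\subset\ee$, of positive measure and diameter less than $1$, on which
\begin{equation}\label{dens}
|(E-r,E+r)\setminus\ee|\le Cr^{3/2}\qquad(E\in K,\ r>0)\,.
\end{equation}
Let $E\in K$ and $|x-E|\le y\le2$. The harmonic measure $\varpi(z)$ of $\R\setminus\ee$ in the upper half-plane is then at most $Cy^{1/2}$.

Let $\phi$ be a real M\"obius map preserving the upper half-plane. The holomorphic function $\phi(s_n)-\phi(k_n)$ takes its values in the upper half-plane, and its argument equals $\pi/2$ a.e.\ on $\ee$. Hence
\[\Big|\arg\big(\phi(s_n)-\phi(k_n)\big)-\frac\pi2\Big|\le\frac\pi2\,\varpi(z)\,.\]
For a given $z$, choose $\phi$ so that $\phi(s_n(z))$ and $\phi(\overline{k_n(z)})$ have the same imaginary part. By M\"obius invariance, $|R_n(0)|$ is then the absolute value of the cosine of this argument. Thus $|R_n(0)|\le Cy^{1/2}$.

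Next, $\xi_n=\pi^{-1}\arg G_n$ equals $1/2$ a.e.\ on $\ee$. The exponential Herglotz representation gives
\[\log\frac{G_n(z)}{G_n(i)}=\int_{\R\setminus\ee}\Big(\frac1{t-z}-\frac1{t-i}\Big)\Big(\xi_n(t)-\frac12\Big)dt\,.\]
By (\ref{dens}) this integral is bounded, so $|G_n(z)|\le C$. Now (\ref{R}) gives $\rho_n\le Cy^{1/2}$. We also have $\beta_n\le C$, by (\ref{f}) for small $y$ and by (\ref{low}) otherwise. Lemma \ref{comp} yields $f_n\le Cy^2$. All these bounds are uniform in $n$ and $z$. So for $p=2$ we have $\mathcal V\le C(1+\sum_nd_n^2)$, and Theorem \ref{main} applies.

\medskip
{\bf Optimality}: Start from $[0,1]$. At step $j\ge1$, remove from the middle of each of the $2^{j-1}$ remaining intervals an open interval of length
\[g_j=c_0\,j^3\,2^{-3j/2},\]
where $c_0$ is so small that the total removed length is at most $1/2$. Let $\ee$ be the resulting Cantor set. An interval left after step $j$ has length at most $2^{-j}$ and contains a part of $\ee$ of measure at least $2^{-j-1}$. So $\ee$ is homogeneous. Also $\sum_j2^jg_j^\delta<\infty$ for $\delta>2/3$. Let $(J_\omega)$ be the family given by Theorem \ref{sy}.

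The function $\gamma$ is nonnegative, harmonic off $\ee$, and equal to $\log|z|+O(1)$ at infinity. Consider a gap of centre $m$ and length $g$. By the maximum principle, $\gamma$ dominates the Green function of the complement of
\[\{x:\ g^2/4\le(x-m)^2\le1\}\supset\ee\,.\]
This Green function is half that of the complement of $[g^2/4,1]$, evaluated at $(z-m)^2$. In the gap it is therefore at least $c\sqrt{g^2/4-(x-m)^2}$, and the integral of $\gamma$ over the gap is at least $cg^2$.

For every $E\in\ee$, the interval of radius $2^{1-j}$ around $E$ contains a gap of length $g_j$. Hence
\[\bar\gamma(E,2^{1-j})\ge c\,2^jg_j^2=c'j^6\,2^{-2j}\,.\]
So the bound of Theorem \ref{nec} with $p=2$ fails at every point of $\ee$. For the sequence $w$ of that theorem, almost surely $\Sac(J_\omega+w)\cap\ee$ is a null set. By Weyl's theorem there is no essential spectrum outside $\ee$. Thus $\mu_{J_\omega+w}$ is almost surely purely singular.
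\qed

\end{document}
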